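# A Short Proof That Gradient Descent Attains the Fundamental Limit of Two-layer Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shevchenko, Kögler, Hassani and Mondelli showed that, on isotropic Gaussian data and at compression rate below one, the optimal non-linear two-layer autoencoders are the weight-tied orthogonal ones, and that projected gradient descent finds them from a Gaussian initialization. We give short, self-contained proofs of both statements. The first is read off from a sum-of-squares identity. For the second, we introduce a measure of incoherence that a step of size $\eta$ can increase only by a factor $1+O(\eta)$. This reduces the analysis to one deterministic lemma about a single step and one concentration bound at initialization. The argument also allows a step size independent of the dimension. As a by-product, the known water-filling lower bound for general covariance holds without weight tying.

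## 1 Introduction

A two-layer autoencoder reconstructs $x\in\mathbb R^d$ as $A\sigma(Bx)$, with an encoder $B\in\mathbb R^{n\times d}$, a decoder $A\in\mathbb R^{d\times n}$, and an activation $\sigma$ acting on each coordinate. Its rate is $r=n/d$, and its population risk is
$$\mathcal R(A,B)=d^{-1}\,\mathbb E\,\|x-A\sigma(Bx)\|_2^2,\qquad x\sim\mathcal N(0,I).\tag{1.1}$$

The main result of Shevchenko, Kögler, Hassani and Mondelli [SKHM23] has two halves. Their Theorem 4.2 finds the minimum of (1.1) and all its minimizers for $r\le1$. Their Theorem 4.6 shows that, for $r<1$, projected gradient descent approaches these minimizers at a geometric rate. The second half is much the harder. Its proof takes eight lemmas and follows the eigenvalues and two error matrices along the whole trajectory. This prompts the following question:

> *Can convergence be proved by examining a single step, with no reference trajectory and no control of eigenvectors?*

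**Main contributions.** We answer this question affirmatively and reprove both halves.

- Section 4.1 obtains the lower bound and its equality case from one identity (Theorem 4.2).
- Section 4.2 proves geometric convergence of projected gradient descent with probability $1-Ce^{-cd}$ (Theorem 4.3). The result covers all step sizes below a constant, including the choice $\eta=\Theta(1/\sqrt d)$ of [SKHM23].
- Section 5 derives the lower bound for every rate and covariance from the identity of Section 4.1 (Theorem 5.1). It removes the weight-tying assumption of [SKHM23, Theorem 5.2].

**Proof techniques.** For the lower bound, we write each Hermite component of the risk as the squared norm of an operator of rank at most $n$, and we complete the square against a projection.

For gradient descent, consider the Gram matrix $P=BB^\top$. If functions of $P$ are entrywise close to multiples of the identity, a step acts approximately as $P\mapsto\psi(P)$, for a scalar map $\psi$ that pulls the spectrum towards $1$. The difficulty is to show that this entrywise property persists. We impose it on *all operator Lipschitz functions of $P$ at once*. It is then stable under $\psi$, because such functions can be composed, and stable under small errors, by their definition.

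## 2 Related Work

**Theory of autoencoders.** The closest work is [SKHM23]. We keep several of its ideas: the Hermite formula for the risk, the separate treatment of each Hadamard power, the replacement of higher Hadamard powers by the identity, and the map $\psi$ together with the use of $\operatorname{Tr}P=n$ to show that it contracts. We prove everything we need about them.

Kögler et al. [KSHM24] extend the analysis to sparse Gaussian data on bounded time intervals. They too compare the iterates with a trajectory whose singular vectors are frozen, by a Grönwall argument. We know of no simpler earlier proof. Gradient descent on unit-norm frames, for a different objective, is studied in [CFM10].

**Hadamard products.** Passing from Hadamard powers to tensor powers is a known route to the Welch bounds [DHC09]. Comparison with a projection in the trace inner product underlies Khare's sharp Schur product theorem [Kha21], which builds on Vybíral's [Vyb20]. Our identity combines these two devices, and the inequality it gives for a single power is a case of Khare's theorem. The row-sum estimate in Appendix C is also standard; compare [Kha21, Proposition 1.26].

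**Operator Lipschitz functions.** This class is surveyed in [AP16]. We need only its definition and the resolvent identity. To our knowledge, its use to propagate incoherence is new.

## 3 Preliminaries

**Notations.** For a matrix $X$, we write $\|X\|$, $\|X\|_F$ and $\|X\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. Its diagonal part is $\operatorname{Diag}(X)$, and $\tau(X)=\operatorname{Tr}[X]/n$. The Hadamard product is $\circ$. Square brackets, as in $f[X]$, apply a function *entrywise*. Round brackets, as in $\phi(X)$, apply it to the *eigenvalues* of a symmetric matrix.

**Setup.** The columns of $A$ are $a_1,\dots,a_n$ and the rows of $B$ are $b_1,\dots,b_n$. As in [SKHM23], every $b_i$ has unit norm, so $P=BB^\top$ has unit diagonal. For homogeneous activations such as the sign, this is no restriction.

The activation is odd and square integrable for the standard Gaussian measure. We expand it in orthonormal Hermite polynomials and set
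$$\sigma=\sum_{k\ge0}c_{2k+1}h_{2k+1},\qquad f(x)=\sum_{k\ge0}c_{2k+1}^2x^{2k+1},\qquad \alpha=\frac{f(1)}{c_1^2}-1.$$
We keep the standing assumptions of [SKHM23] that $c_1\neq0$ and that $\sigma$ is not linear, that is, $\alpha>0$.

## 4 Main Results

We start from the closed form of the risk [SKHM23, Lemma 4.1], which is rederived in Appendix A.

**Lemma 4.1.** *We have $\;d\,\mathcal R(A,B)=d+\operatorname{Tr}\big[A^\top A\,f[P]\big]-2c_1\operatorname{Tr}[AB]$.*

### 4.1 Fundamental Limits: The Minimum and Its Minimizers

**Theorem 4.2.** *Let $r\le1$. Then*
$$\mathcal R(A,B)\ge1-\frac{c_1^2}{f(1)}\,r,$$
*with equality if and only if $BB^\top=I$ and $A=\frac{c_1}{f(1)}B^\top$.*

*Proof sketch.* The difference between the two sides is an explicit sum of non-negative terms. If the linear term vanishes, $BA$ is a multiple of the identity. If one more term vanishes, each $a_i$ is parallel to $b_i$. Appendix B contains the full proof. ∎

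### 4.2 Projected Gradient Descent Attains the Minimum

Absorbing $c_1$ into $A$, we may take $c_1=1$ and minimize
$$\mathcal L(A,B)=\operatorname{Tr}\big[A^\top A\,f[BB^\top]\big]-2\operatorname{Tr}[AB].\tag{4.1}$$
Following [SKHM23], we now also allow even powers of degree at least four:
$$f(x)=x+\sum_{\ell\ge3}c_\ell^2x^\ell,\qquad 0<\alpha=\sum_{\ell\ge3}c_\ell^2<\infty.\tag{4.2}$$
The algorithm solves exactly for the decoder and takes a gradient step in the encoder:
$$A_t=B_t^\top f[B_tB_t^\top]^{-1},\qquad B_{t+1}=\operatorname{proj}(B_t-\eta\nabla_t).\tag{4.3}$$
Here $\operatorname{proj}$ normalizes each row, and $\nabla_t$ is the spherical gradient of $\mathcal L$ with respect to $B$ at $(A_t,B_t)$. Its $i$-th row is
$$2(I-b_ib_i^\top)\Big(\sum_{j\ne i}\langle a_i,a_j\rangle f'(\langle b_i,b_j\rangle)\,b_j-a_i\Big).\tag{4.4}$$

**Theorem 4.3.** *Fix $r\in(0,1)$ and $f$ as in (4.2). Let $B_0=\operatorname{proj}(Z)$, where $Z\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries. There are $\eta_0,c,C>0$, depending only on $r$ and $\alpha$, such that the following holds with probability at least $1-Ce^{-cd}$. For every $\eta\in(0,\eta_0]$, the iteration (4.3) is well defined and*
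$$\|B_tB_t^\top-I\|\le4e^{-c\eta t}\qquad\text{for all }t\ge0.$$

*Proof sketch.* We define an incoherence measure $\delta(P)$, which is small at initialization (Lemma C.2). While $\delta+\eta$ is small, each step shrinks an interval containing the spectrum by a factor $1-c\eta$, and multiplies $\delta+\eta$ by at most $1+C\eta$ (Lemma C.1). So $\delta$ stays small until $P$ is close to $I$. From then on it is small automatically. Appendix C contains the full proof. ∎

**Step size and rate.** A step size $\eta=\Theta(1/\sqrt d)$ is below $\eta_0$ for large $d$. At time $t=T/\eta$, our bound reads $4(1-c')^T$ with $c'=1-e^{-c}$. This is the rate stated in [SKHM23, Theorem 4.6], with the probability stated there.

**Optimality of the limit.** That theorem also calls $BB^\top=I$ the unique global optimum of (4.1). For odd $f$, which is the case arising from an odd activation, this is Theorem 4.2.

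Without oddness, convergence still holds but the optimality clause can be false. Take $f(x)=x+2x^4$ and $n$ even, let $B$ have rows $\pm e_1,\dots,\pm e_{n/2}$, and let $A=B^\top/2$. Then $\mathcal L=\frac n4(f(1)-f(-1))-n=-n/2$, whereas the best value with $BB^\top=I$ is $-n/3$.

## 5 Extension to General Covariance

Let the covariance have eigenvalues $D_1^2\ge\dots\ge D_d^2$, with $D_i\ge0$, and let $D$ be the diagonal matrix of the $D_i$. As in [SKHM23], the pre-activations are normalized to unit variance. After a change of variables, the risk is
$$\mathcal R_D(A,B)=d^{-1}\,\mathbb E\,\|Dx-A\sigma(Bx)\|_2^2,\qquad x\sim\mathcal N(0,I),$$
where $B$ has unit rows and $\sigma$ is as in Section 3.

**Theorem 5.1.** *Let $N=\min\{n,d\}$, and let $\theta\ge0$ be the unique solution of $\theta=\frac\alpha n\sum_{i\le N}(D_i-\theta)_+$. For all $A$ and $B$, tied or not,*
$$d\,\mathcal R_D(A,B)\ge\sum_{i\le d}D_i^2-\sum_{i\le N}D_i(D_i-\theta)_+.$$

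The proof is in Appendix D. For $D=I$ and $r>1$ we get $\mathcal R\ge1-r/(r+\alpha)$, which is [SKHM23, Proposition 4.3].

In general, this is the water-filling bound that [SKHM23, Theorem 5.2] proves for $A\propto B^\top$. In the notation of that theorem, with $c_1=1$, the rank $s_j$ counts the indices $i\le N$ in the $j$-th block of equal $D_i$, and $\beta_j$ is the sum of $(D_i-\theta)_+$ over those indices.

## 6 Discussion

**Where the savings come from.** The proof of Theorem 4.3 needs no frozen eigenbasis, no linearization in an error matrix, no decay estimate for that error, and no union bound over time. It also needs the incoherence only to be below a small constant, rather than of order $\operatorname{polylog}(d)/\sqrt d$. This is what gives the exponentially small failure probability and the constant step size.

**Scope.** We do not revisit the weight-tied gradient flow or the asymptotic achievability results of [SKHM23]. Like theirs, our analysis of (4.3) needs $r<1$, which keeps the initial spectrum away from zero.

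## References

[AP16] A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. arXiv:1611.01593.

[CFM10] P. G. Casazza, M. Fickus and D. G. Mixon. Auto-tuning unit norm frames. arXiv:1009.5562.

[DHC09] S. Datta, S. Howard and D. Cochran. Geometry of the Welch bounds. arXiv:0909.0206.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[Kha21] A. Khare. Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.*, 2021. arXiv:1910.03537.

[KSHM24] K. Kögler, A. Shevchenko, H. Hassani and M. Mondelli. Compression of structured data with autoencoders: provable benefit of nonlinearities and depth. arXiv:2402.05013.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[SKHM23] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. *ICML*, PMLR 202:31151–31209, 2023. Numbering follows arXiv:2212.13468.

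[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Vyb20] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368:107140, 2020.

## Appendix A. Closed Form of the Risk

*Proof of Lemma 4.1.* Standard Gaussians $\xi,\xi'$ that are jointly normal with correlation $\rho$ satisfy $\mathbb E\,h_k(\xi)h_\ell(\xi')=\rho^k\mathbf 1_{k=\ell}$ [O'D14, Chapter 11]. Hence $\mathbb E\,\sigma(Bx)\sigma(Bx)^\top=f[P]$ and $\mathbb E\,\sigma(Bx)x^\top=c_1B$. Expanding the square gives
$$d\,\mathcal R_D(A,B)=\operatorname{Tr}[D^2]+\operatorname{Tr}\big[A^\top A\,f[P]\big]-2c_1\operatorname{Tr}[DAB].\tag{A.1}$$
The lemma is the case $D=I$. ∎

## Appendix B. Proof of the Lower Bound (Theorem 4.2)

**The identity.** For $k\ge0$, let
$$M_k=\sum_{i=1}^n\big(a_i\otimes b_i^{\otimes k}\big)\big(b_i^{\otimes(k+1)}\big)^\top,$$
and let $\Pi_k$ be the orthogonal projection onto the span of the $n$ vectors $b_i^{\otimes(k+1)}$. Then
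$$M_k\Pi_k=M_k,\qquad \operatorname{Tr}M_k=\operatorname{Tr}[AB],\qquad\|M_k\|_F^2=\sum_{i,j}\langle a_i,a_j\rangle P_{ij}^{2k+1}.$$
So, for every real $\lambda$,
$$\operatorname{Tr}\big[A^\top A\,P^{\circ(2k+1)}\big]-2\lambda\operatorname{Tr}[AB]+\lambda^2n=\|M_k-\lambda\Pi_k\|_F^2+\lambda^2(n-\operatorname{rank}\Pi_k)\ \ge 0.\tag{B.1}$$
Take $\lambda=c_1/f(1)$, multiply by $c_{2k+1}^2$ and sum over $k$. By Lemma 4.1, the left sides add up to $d\,\big(\mathcal R-1+c_1^2r/f(1)\big)$. This proves the bound.

**The equality case.** Equality forces (B.1) to vanish for $k=0$ and, since $\alpha>0$, for some $k\ge1$.

For $k=0$, this says that $B$ has rank $n$ and $AB=\lambda\Pi_0$. Then $BAB=\lambda B$, so $BA=\lambda I$. In other words, $\langle b_j,a_i\rangle=\lambda\mathbf 1_{i=j}$.

For the index $k\ge1$, the operator $M_k=\lambda\Pi_k$ is symmetric. Applying $M_k$ and $M_k^\top$ to $a_i^{\otimes(k+1)}$ gives
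$$\lambda^{k+1}\,a_i\otimes b_i^{\otimes k}=\lambda^k\|a_i\|_2^2\;b_i^{\otimes(k+1)}.$$
Thus $a_i$ is a multiple of $b_i$, and $\langle a_i,b_i\rangle=\lambda$ gives $A=\lambda B^\top$. Now $BA=\lambda I$ reads $BB^\top=I$. Conversely, Lemma 4.1 shows that such pairs attain the bound. ∎

## Appendix C. Convergence of Projected Gradient Descent (Theorem 4.3)

Constants in this appendix depend only on $r$ and $\alpha$ unless stated otherwise. We write $O(\epsilon)$ for a scalar or matrix whose operator norm is at most a constant times $\epsilon$. Set
$$\kappa=\tfrac18(1-\sqrt r)^2,\qquad J=[\kappa,5],\qquad J_s=[1-(1-\kappa)s,\;1+4s]\quad(0<s\le1).$$
Thus $J_s$ is $J$ shrunk towards $1$ by the factor $s$.

Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with spectrum in $J$. Call $\phi:J\to\mathbb R$ *$L$-operator Lipschitz* if $\|\phi(X)-\phi(Y)\|\le L\|X-Y\|$ for all $X,Y\in\mathcal S$. For $X\in\mathcal S$, define
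$$\delta(X)=\sup\Big\{\big\|\phi(X)-\tau(\phi(X))I\big\|_{\max}\;:\;\phi\text{ is 1-operator Lipschitz}\Big\}.$$
For $X,Y\in\mathcal S$ and any $L$-operator Lipschitz $\phi$, we have
$$\|\phi(X)-\tau(\phi(X))I\|_{\max}\le L\,\delta(X),\tag{C.1}$$
$$\delta(\phi(X))\le L\,\delta(X)\quad\text{if }\phi(J)\subseteq J,\tag{C.2}$$
$$|\delta(X)-\delta(Y)|\le2\|X-Y\|,\qquad\delta(I)=0.\tag{C.3}$$
Here (C.1) follows by scaling, (C.2) holds because Lipschitz constants multiply under composition, and (C.3) holds because $\|\cdot\|_{\max}$ and $|\tau(\cdot)|$ are at most $\|\cdot\|$.

We will use the functions
$$g(x)=\frac{2\alpha}{(x+\alpha)^2},\qquad F(x)=x\,g(x).$$
The resolvents $R_X=(X+\alpha I)^{-1}$ satisfy $\|R_X\|\le1/\alpha$ and $R_X-R_Y=R_X(Y-X)R_Y$. Since $F(X)=2\alpha XR_X^2$, the function $F$ is $O(1)$-operator Lipschitz.

**Lemma C.1 (One step).** *There are constants $u_*,c,C>0$ with the following property. Suppose that $P=BB^\top$ has unit diagonal and spectrum in $J_s$, and that $u:=\delta(P)+\eta\le u_*$. Then the step (4.3) is well defined, and the next Gram matrix $P_+$ satisfies*
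$$\operatorname{spec}(P_+)\subseteq J_{(1-c\eta)s},\qquad\delta(P_+)+\eta\le(1+C\eta)\,u.$$

*Proof.* We take $u_*\le1/2$ sufficiently small; the implied constants do not depend on this choice. Put $\epsilon=\min\{u,s^2\}$ and $E=P-I$. Then $E$ has zero diagonal and $\|E\|\le4s$. By (C.1) with $\phi(x)=x$, also $\|E\|_{\max}\le u$. Hence $\|E\|_{\max}\|E\|\le16\epsilon$.

**Step 1: the gradient.** Write $f(x)=x+q(x)$. For $|x|\le1/2$, both $p(x)=q(x)/x$ and $p(x)=q'(x)$ satisfy $|p(x)|\le3\alpha x^2$. The norm of a symmetric matrix is at most its largest absolute row sum. So for symmetric $X$, Cauchy–Schwarz gives
$$\|X\circ p[E]\|\le3\alpha\|E\|_{\max}\max_i\sum_j|E_{ij}||X_{ij}|\le3\alpha\|E\|_{\max}\|E\|\|X\|=O(\epsilon)\|X\|.\tag{C.4}$$
Taking $X=E$ and $p(x)=q(x)/x$, we get
$$K:=f[P]=P+\alpha I+q[E]=P+\alpha I+O(\epsilon).$$
Thus $K$ is invertible and $K^{-1}=R_P+O(\epsilon)$.

The decoder satisfies $A^\top=K^{-1}B$ and $S:=A^\top A=K^{-1}PK^{-1}$. Since $I-b_ib_i^\top$ annihilates $b_i$, formula (4.4) says that the gradient is $-HB$, where
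$$H=G-\operatorname{Diag}(GP),\qquad G=2\big(K^{-1}-S-S\circ q'[E]\big).$$
By (C.4) with $X=S$ and $p=q'$,
$$G=2(R_P-PR_P^2)+O(\epsilon)=g(P)+O(\epsilon).$$

**Step 2: the diagonal term.** Let $m=\tau(F(P))$. The matrix $\operatorname{Diag}(F(P))-mI$ is $O(u)$ by (C.1). It is also $O(s^2)$, because Taylor's formula on the eigenvalues gives $F(P)=F(1)I+F'(1)E+O(s^2)$, and $E$ has zero diagonal. It is therefore $O(\epsilon)$, and
$$H=g(P)-mI+O(\epsilon).$$
Since $m=g(1)+O(s^2)$ and $g(P)=g(1)I+O(s)$, we also have $H=O(s)$.

**Step 3: the update.** Before normalization, the new Gram matrix is
$$(I+\eta H)P(I+\eta H)=P+\eta(HP+PH)+\eta^2HPH.$$
The definition of $H$ gives $\operatorname{Diag}(HP)=0$. So the diagonal entries are at least $1$ and equal to $1+O(\eta^2s^2)$, and normalization changes the matrix by $O(\eta^2s^2)$. As $\eta s^2\le\epsilon$, we obtain
$$P_+=\psi(P)+O(\eta\epsilon),\qquad\psi(x)=x+2\eta\big(F(x)-mx\big).\tag{C.5}$$
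The function $\psi$ is $(1+O(\eta))$-operator Lipschitz, and it is increasing on $J$ for small $u_*$.

**Step 4: the spectrum.** Let $\gamma=\min_J(-g')>0$, and let $y$ be an endpoint of $J_s$. The eigenvalues $\lambda_i\ge\kappa$ of $P$ have mean $1$ and all lie on the same side of $y$ as $1$ does. Hence
$$\frac{g(y)-m}{y-1}=\frac1n\sum_i\lambda_i\,\frac{g(y)-g(\lambda_i)}{y-1}\le-\frac{\kappa\gamma}{n}\sum_i\frac{y-\lambda_i}{y-1}=-\kappa\gamma.$$
Since $\psi(y)=y+2\eta y(g(y)-m)$, this gives $\frac{\psi(y)-1}{y-1}\le1-2c\eta$ with $c=\kappa^2\gamma$. By monotonicity,
$$\psi(J_s)\subseteq J_{(1-2c\eta)s}.$$
The same computation at the endpoints of $J$ gives $\psi(J)\subseteq J$.

Next, $\epsilon\le\sqrt u\,s$. So for small $u_*$, the error in (C.5) has norm at most $(1-\kappa)c\eta s$. Weyl's inequality now yields $\operatorname{spec}(P_+)\subseteq J_{(1-c\eta)s}$.

**Step 5: the incoherence.** By (C.3), (C.5) and (C.2),
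$$\delta(P_+)\le\delta(\psi(P))+O(\eta u)\le(1+O(\eta))\,\delta(P)+O(\eta u)\le\delta(P)+C\eta u.\qquad∎$$

The initialization requires two standard concentration inequalities, valid for all $\zeta>0$.

- **(F1)** For $k\le d$, the $k$ singular values of a $k\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries are all within $\sqrt{k/d}+\zeta$ of $1$, with probability at least $1-2e^{-d\zeta^2/2}$ [DS01, Theorem II.13].
- **(F2)** An $L$-Lipschitz function of a uniform unit vector in $\mathbb R^n$ is within $\zeta$ of its mean with probability at least $1-2e^{-c_0n\zeta^2/L^2}$, where $c_0>0$ is absolute [Ver18, Theorem 5.1.4].

**Lemma C.2 (Initialization).** *For every $\varepsilon>0$, we have $P_0=B_0B_0^\top\in\mathcal S$ and $\delta(P_0)\le\varepsilon$ with probability at least $1-Ce^{-cd}$, where $c,C>0$ depend only on $r$ and $\varepsilon$.*

*Proof.* Let $W=ZZ^\top$ and fix a small $\zeta>0$. Each event below fails with probability exponentially small in $d$.

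By (F1), the spectrum of $W$ lies in $[2\kappa,4]$. By (F1) with $k=1$, every row of $Z$ has norm within $\zeta$ of $1$. So $P_0=W+O(\zeta)$ and $P_0\in\mathcal S$. In view of (C.3), it suffices to prove $\delta(W)\le4\zeta$ and then take $\zeta$ small.

In the definition of $\delta$ we may assume $\phi(1)=0$. Testing on multiples of $I$ shows that each such $\phi$ is 1-Lipschitz. The 1-Lipschitz functions on $J$ that vanish at $1$ have a finite $\zeta$-net in the uniform norm, independent of $d$. Replacing $\phi$ by a nearest element of the net changes $\phi(W)-\tau(\phi(W))I$ by at most $2\zeta$ in norm.

Fix $\phi$ in the net, extend it by zero outside $J$, and let $X=\phi(W)-\tau(\phi(W))I$. Then $\|X\|\le8$ and $\operatorname{Tr}X=0$. The law of $X$, like that of $W$, is invariant under orthogonal conjugation. So for a fixed unit vector $v$, the variable $v^\top Xv$ has the law of $\omega^\top X\omega$, where $\omega$ is an independent uniform unit vector. Given $X$, this is a 16-Lipschitz function of $\omega$ with mean zero.

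By (F2) and a union bound, $|v^\top Xv|\le\zeta$ for every $\phi$ in the net and every $v$ of the form $e_i$ or $(e_i+e_j)/\sqrt2$ with $i\neq j$. Polarization gives $\|X\|_{\max}\le2\zeta$. Hence $\delta(W)\le4\zeta$. ∎

*Proof of Theorem 4.3.* Take $u_*,c,C$ from Lemma C.1. Choose $T_*>0$ with $8e^{-cT_*}\le u_*/2$, and let $\eta_0=\frac14u_*e^{-CT_*}$. Work on the event of Lemma C.2 with $\varepsilon=\eta_0$, and let $\eta\le\eta_0$. Writing $P_t=B_tB_t^\top$ and $u_t=\delta(P_t)+\eta$, we show by induction that
$$\operatorname{spec}(P_t)\subseteq J_{\exp(-c\eta t)},\qquad u_t\le2\eta_0e^{C\eta t}.\tag{C.6}$$
This holds for $t=0$. Given (C.6) at time $t$, Lemma C.1 gives it at time $t+1$, provided that $u_t\le u_*$.

If $\eta t\le T_*$, the second bound in (C.6) gives $u_t\le u_*$. If $\eta t>T_*$, then (C.3) and the first bound give
$$u_t\le2\|P_t-I\|+\eta\le8e^{-cT_*}+\eta_0\le u_*.$$
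So (C.6) holds for all $t$. In particular, $\|P_t-I\|\le4e^{-c\eta t}$. ∎

## Appendix D. Proof for General Covariance (Theorem 5.1)

Let $z_1\ge\dots\ge z_N\ge0$ be the $N$ largest singular values of $c_1AB$; the others vanish. Von Neumann's trace inequality bounds $\operatorname{Tr}[XY]$ by the inner product of the ordered singular values of $X$ and $Y$. Hence $c_1\operatorname{Tr}[DAB]\le\sum_iD_iz_i$. The linear part of $f$ contributes $c_1^2\|AB\|_F^2=\sum_iz_i^2$ to (A.1).

For the other parts, choose an orthogonal $Q$ such that $QAB$ is positive semidefinite. Apply (B.1) to the pair $(QA,B)$ with $\lambda=\theta/(\alpha|c_1|)$. Since $\sum_{k\ge1}c_{2k+1}^2=\alpha c_1^2$, we get
$$\sum_{k\ge1}c_{2k+1}^2\operatorname{Tr}\big[A^\top A\,P^{\circ(2k+1)}\big]\ge2\theta\sum_{i\le N}z_i-\frac{n\theta^2}{\alpha}.$$
Substitute these bounds into (A.1), minimize over each $z_i\ge0$, and use the definition of $\theta$:
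$$\begin{aligned}d\,\mathcal R_D-\operatorname{Tr}[D^2]&\ge\sum_{i\le N}\big(z_i^2-2(D_i-\theta)z_i\big)-\frac{n\theta^2}{\alpha}\\&\ge-\sum_{i\le N}(D_i-\theta)_+^2-\theta\sum_{i\le N}(D_i-\theta)_+=-\sum_{i\le N}D_i(D_i-\theta)_+.\qquad∎\end{aligned}$$
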